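# VARIABLE WINDOW DENSITY ESTIMATES WITHOUT CLIPPING: THE STEIN KERNEL LAW

Claude

*Autonomous unpublished manuscript*

The square root law for variable window kernel estimates was meant to give a true probability density with bias of order $h^4$. It fails for light tails, and its repairs by clipping or truncation give the fast rate only locally. We show that, once the estimate is rescaled about its mean by a single factor, the appropriate window is the square root of the Stein kernel. On the line, for densities with all moments finite, no other fixed window function can give $L_1$ bias of order $h^{2+\delta}$. The new windows can be computed from the spacings, with no pilot estimate. They then give $L_1$ risk of order $n^{-4/9}$, under regularity conditions that allow power tails with finite variance and some finite endpoints. In every dimension $d$ and for every integer $r\ge3$, explicit matrix windows computed from one ordinary kernel pilot give the minimax $L_1$ rate $n^{-r/(2r+d)}$ on the whole space. This holds for rapidly decreasing $C^r$ densities satisfying a flatness condition and a weak form of quasi-concavity. When $r(d-4)>2d$, no choice of windows attains this rate without the rescaling.

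## 1. Introduction

Giving each observation its own window is a natural way to vary the amount of smoothing in a density estimate, and the result is always a probability density. Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbb R^d$, with density $f$ and mean $\mu$. Write $\varphi_V$ for the $N(0,V)$ density. The variable window estimator with Gaussian kernel is

$$\hat f^{\circ}(x)=n^{-1}\sum_{i=1}^n\varphi_{h^2V_i}(x-X_i),\tag{1}$$

where the $V_i$ are positive definite [Breiman, Meisel and Purcell (1977)]. Abramson (1982) found that the square root law, $V_i=f(X_i)^{-1}I$, formally reduces the bias from order $h^2$ to order $h^4$. This promised the accuracy of a higher-order kernel without its negative values.

Terrell and Scott (1992) showed that the formal calculation fails for the normal density, because remote observations receive very wide windows. Hall, Hu and Marron (1995) determined the extent of the failure. The $h^4$ rate requires, roughly, that the third moment be infinite, and for exponential tails the gain over $h^2$ is only logarithmic. They restored the rate at a point by truncating the kernels, at the cost of unit mass. McKay (1993) kept unit mass by clipping the windows, and Jones, McKay and Hu (1994) reached order $h^6$. Giné and Sang (2013) proved optimal uniform rates for data-based versions of these estimators, with four derivatives in $\mathbb R^d$ or six on the line. Those rates hold on sets where $f$ is bounded away from zero. The tail effects led Hall (1992) to recommend that integrated error be measured only over a compact set.

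We ask whether a different law can give the fast rates globally. The obstacle is that (1) inflates the variance of the sample. A classical remedy [Silverman (1986), Section 6.4; Jones (1991)] is to contract the whole estimate toward a centre $\theta$ by a factor $a$:

$$\hat f(x)=n^{-1}\sum_{i=1}^n\varphi_{a^2h^2V_i}\{x-\theta-a(X_i-\theta)\}.\tag{2}$$

With constant windows this does not in general change the order of the bias. It does change the best window function. Take $d=1$, $\theta=\mu$, $V_i=V(X_i)$ and $a=(1+ch^2)^{-1/2}$. The leading bias term is formally $\frac12h^2[(fV)''+c\{(x-\mu)f\}']$. It vanishes when $fV=cT+A+Bx$, where

$$T(x)=\int_x^\infty(y-\mu)f(y)\,dy,\qquad \tau(x)=T(x)/f(x).\tag{3}$$

Abramson's law is the case $c=B=0$. The only solution with $EV(X)<\infty$ is $V=c\tau$. The function $\tau$ is the Stein kernel of $f$ [Stein (1986)], so we call this choice the *Stein kernel law*.

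Section 2 shows that the rescaling and the law are both necessary, in the senses stated there. Section 3 gives bias of order $h^4$ for the ideal estimator, which uses the unknown $f$, with no clipping or truncation. Section 4 contains the main results, which concern data-based estimators and $L_1$ loss on the whole space. Theorem 4.1 treats a pilot-free estimator on the line. Theorem 4.2 gives every order of accuracy in every dimension, under the tail and shape conditions (9) and (10). Proofs are in Section 5.

In one dimension the ideal estimator belongs to the variable location and scale family of Jones, McKay and Hu (1994), and the formal cancellation above is an instance of theirs. A continuous-time counterpart is the diffusion with linear drift and prescribed marginal of Bibby, Skovgaard and Sørensen (2005). Positive estimators of high order can also be obtained by moving the observations individually [Samiuddin and El-Sayyad (1990); Hall and Minnotte (2002)], by multiplicative correction [Jones, Linton and Nielsen (1995)], or by renormalizing the positive part of a higher-order estimate. Our contribution is to identify the law under which window variation, with one rescaling, does this globally.

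We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\nabla^2:S=\sum_{i,j}\partial_i\partial_jS_{ij}$.

## 2. The effect of variance inflation

The first result assumes no smoothness of either the density or the window function.

**THEOREM 2.1.** *Let $f$ have finite moments of all orders. Let $V$ be a measurable function with positive definite values, not depending on $h$, and let $c\ge0$. In (2) take $\theta=\mu$, $V_i=V(X_i)$ and $a=(1+ch^2)^{-1/2}$. Suppose that $\|E\hat f-f\|_1=O(h^{2+\delta})$ as $h\to0$, for some $\delta>0$. Then $c>0$, $E\operatorname{tr}V(X)<\infty$ and, in the sense of distributions,*

$$\nabla^2:(fV)=-c\operatorname{div}\{(x-\mu)f\}.\tag{4}$$

*If $d=1$, then $fV=cT$ almost everywhere.*

**REMARK 2.1.** The case $c=0$ is the estimator (1). Thus, for light tails, no fixed clipping of the square root law has global bias of order $h^4$, and neither does any other fixed law without rescaling. On the line, $T>0$ inside the convex hull of the support, so the theorem also shows that gaps in the support must be excluded.

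In high dimensions the rescaling cannot be avoided even if the windows depend arbitrarily on the data and on $f$.

**THEOREM 2.2.** *Let $d\ge5$ and $\varepsilon>0$, and let $f$ be bounded with finite moments of all orders. With probability tending to 1, every choice of $h,V_1,\dots,V_n$ in (1) gives $\|\hat f^\circ-f\|_1\ge n^{-2/d-\varepsilon}$.*

In Sections 3 and 4 we absorb $c$ into $h$ and take $a=(1+h^2)^{-1/2}$, with $0<h\le1$.

## 3. An ideal Stein kernel estimator

A Stein kernel for $f$ is a symmetric matrix function $\tau$ such that

$$\operatorname{div}(f\tau)=-(x-\mu)f.\tag{5}$$

On the line we always use (3). Given a positive definite Stein kernel, let $\bar f$ be the estimator (2) with $\theta=\mu$ and $V_i=\tau(X_i)$. We begin with estimation at a point, the setting of Hall, Hu and Marron (1995).

**THEOREM 3.1.** *Let $d=1$. Suppose that $f$ has a finite mean, is positive and $C^4$ near $x$, and satisfies*

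$$\int_{\{f>0\}}f(y)\tau(y)^2\langle y\rangle^{-5}\,dy<\infty.\tag{6}$$

*Then*

$$E\bar f(x)-f(x)=\tfrac18h^4\{(T^2/f)''+T-(x-\mu)^2f\}''+o(h^4).$$

*Condition (6) holds for every unimodal density with finite third moment. It also holds if $f$ is positive and continuous and each tail is either regularly varying with index less than $-2$, or asymptotic to $c_1\exp(-c_2|y|^\alpha)$ with $c_1,c_2,\alpha>0$.*

**REMARK 3.1.** A finite third moment, which defeats the square root law, is here a sufficient condition for unimodal densities. For a normal density $\tau$ is constant and $\bar f$ is exactly unbiased. For Student's $t_\nu$, $\tau$ is proportional to $\nu+x^2$, so the shape of the square root law reappears in the Cauchy limit.

The next bound is global, nonasymptotic and affine invariant.

**THEOREM 3.2.** *Let $f$ be positive and $C^4$ on $\mathbb R^d$, with finite mean and a positive definite $C^4$ Stein kernel $\tau$. Let $\Lambda\ge1$ be a measurable function such that, at every $y$, for $1\le j\le4$ and all vectors $u$ with $u^\top\tau(y)^{-1}u\le1$,*

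$$|\partial_u^jf|\le\Lambda^jf,\qquad\|\tau^{-1/2}(\partial_u^j\tau)\tau^{-1/2}\|\le\Lambda^j,\qquad|\tau^{-1/2}(y-\mu)|\le\Lambda.\tag{7}$$

*Then $\|E\bar f-f\|_1\le C_dh^4E\Lambda(X)^4$.*

For the multivariate $t_\nu$ density with $\nu>1$, one may take $\tau=(\nu I+xx^\top)/(\nu-1)$ and $\Lambda$ constant.

When $d\ge2$, Stein kernels are not unique and need not be positive definite. Fathi (2019) obtained positive ones from a Monge–Ampère equation. We use an explicit construction instead. For a density $g$ with finite variance, put

$$T_g(y)=\frac12\int_0^1\!\!\int_{\mathbb R^d}vv^\top g(y+\lambda v)\,g\{y-(1-\lambda)v\}\,dv\,d\lambda.\tag{8}$$

This is an integral over the chords through $y$. Let $Y,Y'$ be independent with density $g$, and let $\Psi$ be a smooth compactly supported vector field. Changing variables to the endpoints of the chord and integrating over $\lambda$ gives

$$\int\operatorname{tr}(T_g\nabla\Psi)=\tfrac12E[(Y-Y')\cdot\{\Psi(Y)-\Psi(Y')\}]=E\{(Y-EY)\cdot\Psi(Y)\}.$$

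Hence $\operatorname{div}T_g=-(y-EY)g$. Formula (8) has the form of the stress tensor of Irving and Kirkwood (1950). Its one-dimensional version appears in Ernst, Reinert and Swan (2020), and a free-probability analogue in Cébron, Fathi and Mai (2020).

Fix constants $L_1,L_2,\dots$. Let $\mathcal F_r$ be the class of densities $f\in C^r(\mathbb R^d)$ such that

$$f(x)\le L_m\langle x\rangle^{-m},\qquad|\partial^\gamma f(x)|\le L_mf(x)^{1-1/m}\qquad(m\ge2,\ |\gamma|\le r),\tag{9}$$

$$f(x)f(x')\le L_1f(y)\qquad\text{whenever $y$ lies on the segment }[x,x'].\tag{10}$$

**REMARK 3.2.** For suitable constants, these conditions hold for every $r$ if $f$ is a Schwartz function and $\min\{f(x),f(x')\}\le Cf(y)$ for $y\in[x,x']$. Indeed, on each line through $y$ one of the two half-lines has $f\le Cf(y)$. The Landau–Kolmogorov inequality on that half-line bounds the directional derivatives as in (9), and polarization bounds the mixed ones. This covers all quasi-concave Schwartz densities, among them the normal, logistic, Gumbel and lognormal, and all finite normal mixtures on the line. The conditions are preserved by forming product densities, and by multiplying by a factor that is bounded below and has bounded derivatives up to order $r$. Condition (10) excludes some multivariate mixtures, such as those whose tails form a thin cross.

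**THEOREM 3.3.** *Let $f\in\mathcal F_4$ and $\tau=T_f/f$. For every $m$, uniformly in $x\in\mathbb R^d$ and $f\in\mathcal F_4$,*

$$|E\bar f(x)-f(x)|\le C_mh^4\langle x\rangle^{-m},\qquad\operatorname{var}\bar f(x)\le C_m(nh^d)^{-1}\langle x\rangle^{-m}.$$

*In particular, $h=n^{-1/(8+d)}$ gives unweighted mean integrated squared error $O(n^{-8/(8+d)})$.*

## 4. Data-based Stein kernel estimators

Throughout this section $\theta$ is the sample mean $\bar X$.

On the line no pilot estimate is needed. With $X_{(1)}<\dots<X_{(n)}$ the order statistics, put $w_0=w_n=0$ and

$$w_i=(X_{(i+1)}-X_{(i)})\sum_{j>i}(X_{(j)}-\bar X),\qquad V_{(i)}=\tfrac12(w_{i-1}+w_i).\tag{11}$$

Attach $V_{(i)}$ to $X_{(i)}$ in (2). The $V_{(i)}$ are positive, and summation by parts gives $\sum V_{(i)}=\sum(X_i-\bar X)^2$. The estimator is therefore an affine equivariant density having exactly the mean and variance of the sample. Its only parameter is the dimensionless number $h$.

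Let $f$ be positive and $C^4$ on an open interval $J$, and zero elsewhere. Let $F$ be its distribution function, and put $p=F(1-F)$ and $s=p/f$. Assume that on $J$

$$|f^{(j)}|\le Cfs^{-j}\quad(1\le j\le4),\qquad\int_Jf(x)\langle x\rangle^2s(x)^{-2}\,dx<\infty,\tag{12}$$

$$E(X^2\mid X>x)+E(X^2\mid X<x)\le C\langle x\rangle^2.\tag{13}$$

**THEOREM 4.1.** *Under (12) and (13), the estimator defined by (2) and (11) satisfies, for $n\ge4$ and $0<h\le1$,*

$$E\|\hat f-f\|_1\le C_f\{h^4+(nh)^{-1/2}\}.$$

*Thus $h=n^{-1/9}$ gives the rate $n^{-4/9}$.*

**REMARK 4.1.** The assumptions hold for finite normal mixtures, the logistic and lognormal densities, $t_\nu$ with $\nu>2$, and gamma and beta densities with shape parameters greater than 2. The estimator uses no knowledge of the tails or the endpoints.

**REMARK 4.2.** The estimator can be faster than a fixed kernel of any order. For $f(x)=\frac12x^2e^{-x}$, $x>0$, the Fourier transform decays exactly like $|\omega|^{-3}$. Hence a fixed bounded integrable kernel with nonrandom bandwidth $b\to0$ has $L_1$ bias at least of order $b^3$. Together with the usual stochastic term $(nb)^{-1/2}$, this limits its rate to $n^{-3/7}$.

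We now turn to arbitrary dimension and order. Fix $r\ge3$, and put $k=\lceil r/2\rceil$ and $t=h^2$. For a positive Schwartz density $g$ with mean $\mu_g$, write $T=T_g$ and $\tau=T/g$. Let

$$\mathcal Aq=-\operatorname{div}\{(x-\mu_g)q\},$$

acting entrywise on matrices. Our window function is

$$V=V_h[g]=\tau+U+\tfrac12U\tau^{-1}U,\qquad U=\sum_{j=1}^{k-2}t^jU_j,\tag{14}$$

with symmetric matrix functions $U_j$ to be specified. Since $V=\frac12\tau+\frac12(\tau+U)\tau^{-1}(\tau+U)$, we always have $V\succeq\tau/2$. For $r\le4$, simply $V=T_g/g$.

To define the $U_j$, introduce the formal power series in $t$

$$q^\sharp=\sum_{j\ge1}\frac{(-t/2)^j}{j!}\Delta^{j-1}g,\qquad q=g+\Delta q^\sharp=\sum_{j\ge0}t^jq_j,$$

and, summing over repeated indices,

$$\begin{aligned}M&=\sum_{l\ge0}\frac{(t/2)^l}{(l+1)!}\,\partial_{i_1}\partial_{j_1}\cdots\partial_{i_l}\partial_{j_l}\big(q\,V_{i_1j_1}\cdots V_{i_lj_l}V\big),\\ N&=\sum_{l\ge0}\frac{t^l}{l+1}\binom{\mathcal A/2}{l}\{T+(\mathcal A+2)q^\sharp I\}.\end{aligned}\tag{15}$$

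Both series have constant term $T$. The coefficient of $t^j$ in $M$ is $gU_j$ plus terms involving only $g,\tau,U_1,\dots,U_{j-1}$. Define $U_1,\dots,U_{k-2}$ successively so that $M$ and $N$ agree through order $t^{k-2}$. No differential equation has to be solved. For example,

$$gU_1=\tfrac12\tau\Delta g-\tfrac14\partial_i\partial_j(T_{ij}\tau)+\tfrac14\mathcal AT-\tfrac12(\mathcal A+2)g\,I.$$

**THEOREM 4.2.** *Let $d\ge1$ and $r\ge3$ be integers. Let $\tilde g(x)=n^{-1}\sum_j\varphi_{h^2I}(x-X_j)$ be the ordinary kernel estimate, and let $\hat f$ be the estimator (2) with $V_i=V_h[\tilde g](X_i)$. For all $n$ and $0<h\le1$,*

$$\sup_{f\in\mathcal F_r}E\|\hat f-f\|_1\le C\{h^r+(nh^d)^{-1/2}\},$$

*where $C$ depends only on $d$, $r$ and the constants $L_m$. Thus $h=n^{-1/(2r+d)}$ gives the rate $n^{-r/(2r+d)}$.*

**REMARK 4.3.** This rate is minimax. For large enough $L_m$, the class $\mathcal F_r$ contains all densities $\varphi_I+\psi$ with $\psi$ supported in the unit cube and small in $C^r$ norm. The classical lower bound for such a family is of order $n^{-r/(2r+d)}$ [Devroye and Györfi (1985), Chapter 4; Hasminskii and Ibragimov (1990)]. If $r(d-4)>2d$, Theorem 2.2 shows that no estimator of the form (1) attains this rate at even one density in $\mathcal F_r$.

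**REMARK 4.4.** The pilot has the same bandwidth $h$ and is computed from the same sample. Its own bias is in general of order $h^2$, so the higher accuracy is produced by the windows. We take $r$ as given and do not treat data-driven choice of $h$.

## 5. Proofs

### 5.1. Preliminaries

The estimators are translation equivariant, and $|\mu|$ is bounded over $\mathcal F_r$. After changing constants we may therefore assume $\mu=0$. Below, $Z$ is a standard normal vector independent of everything else.

Define the $L_1$ isometry $D_\theta q(x)=a^dq\{\theta+a(x-\theta)\}$, and put $D=D_0$. Then $D_\theta\hat f=\hat f^\circ$, so

$$\|\hat f-f\|_1\le\|\hat f^\circ-Df\|_1+h^2|\theta|\,\|\nabla f\|_1.\tag{16}$$

For a nonrandom window function $V$, let $P_hq(x)=\int q(y)\varphi_{h^2V(y)}(x-y)\,dy$. This is an $L_1$ contraction, and $E\hat f^\circ=P_hf$. In particular, $E\bar f-f=D^{-1}(P_hf-Df)$ with $V=\tau$.

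The operator $\mathcal A$ generates the dilations, and $D=(1+t)^{\mathcal A/2}$. Thus $(d/dt)^jDq=j!(1+t)^{-j}D\binom{\mathcal A/2}{j}q$, and

$$\Big\|Dq-\sum_{l<j}t^l\binom{\mathcal A/2}{l}q\Big\|_1\le t^j\Big\|\binom{\mathcal A/2}{j}q\Big\|_1.\tag{17}$$

Substituting $y=x-hu$, as in Hall and Marron (1988), gives $P_hq=S_hG$, where $G(y,u)=q(y)\varphi_{V(y)}(u)$ and $S_hG(x)=\int G(x-hu,u)\,du$. Suppose that $G$ is any function, even in $u$, such that $G(\cdot,u)$ is $C^j$ along lines for almost every $u$. Whenever the integrals converge, Taylor's formula yields

$$\Big|S_hG(x)-\sum_{2l<j}\frac{h^{2l}}{(2l)!}\int(u\cdot\nabla_y)^{2l}G(x,u)\,du\Big|\le h^j\int_0^1\!\!\int|(u\cdot\nabla_y)^jG(x-\lambda hu,u)|\,du\,d\lambda.\tag{18}$$

The integral over $x$ of the right side is $h^j\iint|(u\cdot\nabla_y)^jG|\,dy\,du$. By the formula for Gaussian moments,

$$\frac1{(2l)!}\int(u\cdot\nabla_y)^{2l}\{q\varphi_V(u)\}\,du=\frac1{2^ll!}\partial_{i_1}\partial_{j_1}\cdots\partial_{i_l}\partial_{j_l}(qV_{i_1j_1}\cdots V_{i_lj_l}).\tag{19}$$

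For a random function $\zeta$, the Cauchy–Schwarz inequality gives the first of the following bounds. The second is a direct calculation.

$$\begin{gathered}(E\|\zeta-E\zeta\|_1)^2\le C\int\operatorname{var}\zeta(x)\,\langle x\rangle^{d+1}dx,\\ \int\varphi_{h^2V}(x-y)^2\langle x\rangle^{d+1}dx\le Ch^{-d}(\det V)^{-1/2}(\langle y\rangle+\|V\|^{1/2})^{d+1}.\end{gathered}\tag{20}$$

Finally, reduction to $V=I$ and differentiation in the covariance give

$$\|\varphi_{V'}-\varphi_V\|_1\le C\min\{1,\|V^{-1/2}(V'-V)V^{-1/2}\|\}.\tag{21}$$

### 5.2. Proofs of Theorems 2.1 and 2.2

Let $Y,W,X'$ be random vectors, with $W$ conditionally symmetric given $Y$. Let $e$ be the $L_1$ distance between the densities of $Y+W$ and $X'$. Put $\psi_R(x)=\min(|x|^2,R^2)$, and let $\mathcal E$ be the event that $|Y+W|\le R$ and $|Y-W|\le R$. Then

$$\tfrac12\{\psi_R(Y+W)+\psi_R(Y-W)\}-\psi_R(Y)\ge|W|^21_{\mathcal E}-R^21_{\mathcal E^c},$$

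and $P(\mathcal E^c)\le2\{e+P(|X'|>R)\}$. Taking expectations,

$$E(|W|^21_{\mathcal E})\le E\psi_R(X')-E\psi_R(Y)+3R^2\{e+P(|X'|>R)\}.\tag{22}$$

For Theorem 2.1 take $Y=X$, $W=hV(X)^{1/2}Z$, $X'=X/a$ and $R=h^{-\delta/4}$. Then $e=\|E\hat f-f\|_1$, and the right side of (22) is at most $ch^2E|X|^2+o(h^2)$. Since $1_{\mathcal E}\to1$ almost surely, Fatou's lemma gives

$$0<E\operatorname{tr}V(X)\le cE|X|^2.$$

For $\psi\in C_c^\infty$, dominated convergence now gives

$$0=\lim_{h\to0}h^{-2}E\{\psi(X+W)-\psi(X/a)\}=\tfrac12E\operatorname{tr}\{V(X)\nabla^2\psi(X)\}-\tfrac c2E\{X\cdot\nabla\psi(X)\}.$$

This is (4). If $d=1$, it says that $fV-cT$ is affine. That function is integrable, so it vanishes.

For Theorem 2.2, condition on the sample. Choose an index $i$ uniformly at random, and take $Y=X_i$, $W=hV_i^{1/2}Z$, $X'$ with density $f$, and $R=n^{\varepsilon/4}$. Then $e=\|\hat f^\circ-f\|_1$, and we may suppose $e\le1/12$.

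Choose $\rho=c_0n^{-1/d}$ so that any $n$ balls of radius $\rho$ have total $f$-mass at most $1/4$. Then $P(|W|<\rho)\le1/4+e$. For large $n$, the left side of (22) is therefore at least $\rho^2/4$. The term $E\psi_R(X')-n^{-1}\sum\psi_R(X_i)$ does not depend on the windows and is $O_p(n^{-1/2})=o_p(\rho^2)$. Also $R^2P(|X'|>R)=o(\rho^2)$. Hence, with probability tending to 1, $e\ge\rho^2/(24R^2)$ for all windows. ∎

### 5.3. Proof of Theorem 3.1

Let $\chi$ be a smooth cutoff, equal to 1 near $x$ and supported where $f$ is positive and $C^4$. The function $\chi(y)f(y)\varphi_{\tau(y)}(u)$ has four continuous $y$-derivatives, bounded by $Ce^{-cu^2}$. Uniformly near $x$, Taylor expansion gives

$$\begin{aligned}P_h(\chi f)&=f+\tfrac12h^2T''+\tfrac18h^4(T^2/f)''''+o(h^4),\\ Df&=f+\tfrac12h^2\mathcal Af+\tfrac18h^4\mathcal A(\mathcal A-2)f+o(h^4).\end{aligned}$$

Here $\mathcal Af=T''$ and $\mathcal A(\mathcal A-2)f=(x^2f-T)''$.

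Put $x'=x/a$ and $\omega(z)=z^5\varphi_1(z)$. The remaining contribution is

$$P_h\{(1-\chi)f\}(x')=h^4\int(1-\chi)f\tau^2\,|x'-y|^{-5}\,\omega\Big(\frac{|x'-y|}{h\tau^{1/2}}\Big)dy.$$

Since $\omega$ is bounded and vanishes at infinity, this is $o(h^4)$ by (6) and dominated convergence. The expansion follows from $E\bar f(x)-f(x)=a^{-1}(P_hf-Df)(x')$.

Suppose that $f$ is unimodal and $y$ lies to the right of the mode. For every $R>0$,

$$T(y)\le\int_y^\infty|z|f(z)\,dz\le f(y)R^2+R^{-2}E|X|^3.$$

Optimizing over $R$ gives $f\tau^2\le4E|X|^3$. The left side of the mode is symmetric, and (6) follows. For the other two types of tail, Karamata's theorem or direct integration gives $\tau=O(\langle y\rangle^2)$, which also implies (6). ∎

### 5.4. Proof of Theorem 3.2

Let $G=f(y)\varphi_{\tau(y)}(u)$. Fix $y$ and change coordinates linearly so that $\tau(y)=I$. The $l$th derivative of $\varphi_V(u)$ in $V$, at $V=I$, is bounded by $C\langle u\rangle^{2l}\varphi_I(u)$. By the chain rule and (7), in the original coordinates,

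$$|(u\cdot\nabla_y)^4G|\le C\Lambda(y)^4\langle\tau(y)^{-1/2}u\rangle^{12}G.$$

By (5), $\nabla^2:(f\tau)=\mathcal Af$. So (18) and (19) give

$$\|P_hf-f-\tfrac12h^2\mathcal Af\|_1\le Ch^4E\Lambda(X)^4\qquad\text{for every }h>0.\tag{23}$$

Condition (7) also gives $|y\cdot\nabla f|\le\Lambda^2f$ and $|y^\top(\nabla^2f)y|\le\Lambda^4f$. By (17),

$$\|Df-f-\tfrac12h^2\mathcal Af\|_1\le Ch^4E\Lambda(X)^4.\tag{24}$$

Subtraction proves the theorem. ∎

### 5.5. Proof of Theorem 4.1

*Step 1: the ideal bias.* We have $s'=1-2F-sf'/f$, which is bounded by (12). Hence $s\le C\langle x\rangle$. For $x\ge0$, $T(x)=\{1-F(x)\}E(X\mid X>x)$. The conditional mean is at least $\max\{x,E(X\mid X>0)\}$, and it is at most $C\langle x\rangle$ by (13). With the symmetric argument for $x<0$,

$$T\asymp p\langle x\rangle,\qquad\tau\asymp s\langle x\rangle.\tag{25}$$

From $T'=-xf$ and (12) we get $|T^{(j)}|\le CTs^{-j}$, and then $|\tau^{(j)}|\le C\tau s^{-j}$, for $j\le4$. So (7) holds on $J$ with $\Lambda=C(\langle x\rangle/s)^{1/2}$, and $E\Lambda(X)^4<\infty$.

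Suppose that $J$ has a finite endpoint. The primitive $\log\{F/(1-F)\}$ of $1/s$ diverges there and $s$ is Lipschitz, so $s\to0$. Since $\tau\asymp s$ near the endpoint and $f\le1/s$, the function $G(\cdot,u)$ and its first four derivatives tend to 0 there for each $u\ne0$. Its extension by zero is therefore $C^4$.

Next, $f''$ is integrable, so $f$ and $f'$ have limits at the endpoint. These limits are zero, because $f/s$ and $|f'|/s$ are integrable while $1/s$ is not. Thus $f\in C^1(\mathbb R)$, with $f'$ absolutely continuous. The proofs of (23) and (24) now apply unchanged. Also $\|f'\|_1<\infty$.

*Step 2: a comparison estimator.* Regard the $F(X_i)$ as points on a circle of length 1. Let $\ell_i$ be the sum of the two gaps adjacent to $F(X_i)$, and put $\Gamma_i=n\ell_i/2$. By rotation invariance, $\ell_i$ is Beta$(2,n-2)$ and independent of $X_i$. Thus $E\Gamma_i=1$ and $E\Gamma_i^2\le3/2$. Define

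$$f^*(x)=n^{-1}\sum_i\varphi_{h^2\Gamma_i\tau(X_i)}(x-X_i).$$

Apply (23) with $h\Gamma_1^{1/2}$ in place of $h$, take expectations and use (24). This gives $\|Ef^*-Df\|_1\le Ch^4$.

Let $f^*_{-j}$ be computed by the same formula, with the same constant $n$, after deleting $X_j$. The Efron–Stein (1981) inequality gives $\operatorname{var}f^*(x)\le\sum_jE\{f^*(x)-f^*_{-j}(x)\}^2$. Each difference has five terms: that of $X_j$, and the old and new terms of its two neighbours. In a new term, $\ell_i$ is replaced by a sum of three consecutive gaps, which is Beta$(3,n-3)$ and independent of $X_i$. Each point is a neighbour of exactly two others. Therefore

$$\operatorname{var}f^*(x)\le Cn^{-1}\sum_{l=2,3}E\,\varphi_{h^2\Gamma^{(l)}\tau(X)}(x-X)^2,$$

where $2\Gamma^{(l)}/n$ is Beta$(l,n-l)$ and independent of $X$. The moments $E(\Gamma^{(l)})^{\pm1/2}$ are bounded in $n$. By (20) and (25),

$$(E\|f^*-Ef^*\|_1)^2\le\frac C{nh}E\{\langle X\rangle^2\tau(X)^{-1/2}+\tau(X)^{1/2}\}\le\frac C{nh}E\{\langle X\rangle\Lambda(X)\}\le\frac C{nh}.$$

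*Step 3: the actual windows.* Let $E_y$ denote expectation given $X_1=y$. Write $p=p(y)$, and let $V_1$ be the value (11) attached to $X_1$. We claim that

$$E_y\min\Big\{1,\Big|\frac{V_1}{\Gamma_1\tau(y)}-1\Big|\Big\}\le C(np)^{-1/2}.\tag{26}$$

We may assume $np\ge1$ and, by symmetry, $y\ge0$. Put

$$T_+=n^{-1}\sum_j(X_j-\bar X)1_{\{X_j>y\}},\qquad T_-=T_++n^{-1}(y-\bar X).$$

By (13), $E(X^21_{\{X>y\}})\le Cp\langle y\rangle^2$. Also $E_y\bar X^2\le C\langle y\rangle^2/n$, and the proportion of observations exceeding $y$ has second moment at most $Cp$. It follows that $E_y|T_\pm-T(y)|\le C\langle y\rangle(p/n)^{1/2}$. By (25),

$$E_y|T_\pm/T(y)-1|\le C(np)^{-1/2}.\tag{27}$$

Since $E_y\ell_1=2/n$, the event $\ell_1>p/2$ has probability at most $4/(np)$. Off this event, $X_1=X_{(i)}$ with $1<i<n$, and $F(1-F)\ge p/2$ on $[X_{(i-1)},X_{(i+1)}]$. On that interval $|d\log f/dF|=|f'|/f^2\le C/p$. So each spacing adjacent to $y$ equals the corresponding circular gap times $f(y)^{-1}\{1+O(\ell_1/p)\}$. Now

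$$V_1=\tfrac n2\{T_-(y-X_{(i-1)})+T_+(X_{(i+1)}-y)\},$$

and (26) follows from (27).

By (21), (26) and exchangeability,

$$E\|\hat f^\circ-f^*\|_1\le Cn^{-1/2}\int_0^1\{u(1-u)\}^{-1/2}du\le Cn^{-1/2}.$$

Together with Step 2 and (16), this proves the theorem. ∎

### 5.6. The chord integral and the proof of Theorem 3.3

For $g\in\mathcal F_r$, write $w=O^*(g^\alpha)$ if $|w|\le C_\varepsilon g^{\alpha-\varepsilon}$ on $\{g>0\}$ for every $\varepsilon>0$, with constants uniform over the class. Call $w$ *moderate* if $w=O^*(1)$. Sums and products of moderate functions are moderate. By (9), polynomials and the ratios $\partial^\gamma g/g$, $|\gamma|\le r$, are moderate. Every positive power of $g$ decreases faster than any power of $\langle y\rangle^{-1}$. Moreover $g^{1/m}$ is Lipschitz, so

$$g(y+z)\ge2^{-m}g(y)\qquad\text{if }|z|\le c_mg(y)^{1/m}.\tag{28}$$

**LEMMA 5.1.** *If $g\in\mathcal F_r$, then $T_g\in C^r$, $\partial^\gamma T_g=O^*(g)$ for $|\gamma|\le r$, and $(T_g/g)^{-1}$ is moderate.*

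*Proof.* Write $b=y+\lambda v$ and $b'=y-(1-\lambda)v$. One of these points has norm at least $|v|/2$, so $g(b)g(b')\le C_m\langle v\rangle^{-m}$. By (10), also $g(b)g(b')\le L_1g(y)$. Taking a weighted geometric mean of the two bounds gives, for each $\alpha>0$,

$$\int_0^1\!\!\int|v|^2\{g(b)g(b')\}^\alpha\,dv\,d\lambda=O^*(g^\alpha).\tag{29}$$

Rapid decrease permits differentiation under the integral in (8). Leibniz's rule, (9) and (29) then give the first two assertions.

By (9), half the mass of $g$ lies in a fixed ball, and $g$ is Lipschitz. Hence $g\ge c$ on some ball $B$ of radius $c$ within distance $C$ of the origin. Restrict (8) to $b'\in B$ and $\lambda\le\lambda_0=c'_mg(y)^{1/m}/\langle y\rangle$. Choose $c'_m$ so small that $\lambda_0\le1/2$ and (28) applies to $z=\lambda v=\lambda(y-b')/(1-\lambda)$. For every unit vector $e$,

$$e^\top T_g(y)e\ge c\lambda_0g(y)\int_B\{e\cdot(y-b')\}^2db'\ge c\,g(y)^{1+2/m},$$

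with constants depending on $m$. Since $m$ is arbitrary, the last assertion follows. ∎

If $V$ and $V^{-1}$ are moderate, then for every $m$

$$\sup_u\langle u\rangle^m\varphi_{V(y)}(u)\quad\text{is moderate.}\tag{30}$$

To prove Theorem 3.3, put $G=f\varphi_\tau(u)$ on $\{f>0\}$ and $G=0$ elsewhere. By Lemma 5.1 and (30), $|\partial_y^\gamma G|\le C_mf(y)^{1/2}\langle u\rangle^{-m}$ for $|\gamma|\le4$ and every $m$. The set $\{f>0\}$ is convex by (10), and these derivatives vanish at its boundary. So $G(\cdot,u)$ is $C^4$ along lines.

Since $\langle x\rangle\le2\langle x-\lambda hu\rangle\langle u\rangle$, (18) gives

$$|P_hf-f-\tfrac12h^2\mathcal Af|\le C_mh^4\langle x\rangle^{-m}.$$

Taylor's formula in $t$ and (9) give the same bound with $D$ in place of $P_h$. Finally,

$$\operatorname{var}\hat f^\circ(x)\le(nh^d)^{-1}\int f(x-hu)\varphi_{\tau(x-hu)}(u)^2\,du\le C_m(nh^d)^{-1}\langle x\rangle^{-m}$$

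by (30). Applying $D^{-1}$ completes the proof. ∎

### 5.7. Proof of Theorem 4.2

Put $g=E\tilde g=f*\varphi_{h^2I}$, $V=V_h[g]$ and $\eta=(nh^d)^{-1/2}$. We may assume $\eta\le1$.

*Step 1: the mean of the pilot.* We show that $g\in\mathcal F_r$ with constants independent of $h$, and that $f=O^*(g)$.

The first bound in (9) is preserved by convolution, up to constants, and the second is preserved by Jensen's inequality. Let $y=\lambda x+(1-\lambda)x'$ with $0\le\lambda\le1$, and put $\rho^2=\lambda^2+(1-\lambda)^2\in[\frac12,1]$. With $Z'$ an independent copy of $Z$,

$$g(x)g(x')=E\{f(x-hZ)f(x'-hZ')\}\le L_1Ef(y-\rho hZ)\le2^{d/2}L_1g(y).$$

This is (10). By (28) for $f$,

$$g(y)\ge2^{-m}f(y)P\{|Z|\le c_mf(y)^{1/m}\}\ge cf(y)^{1+d/m},$$

so $f=O^*(g)$. From now on, "moderate" refers to $g$.

*Step 2: the form of the windows.* An *expression of order $j$* means a polynomial, with coefficients not depending on $g$, in the entries of

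$$y-\mu_g,\qquad\tau^{-1},\qquad\partial^\gamma g/g,\qquad\partial^\gamma T/g\qquad(|\gamma|\ge0),$$

in which each monomial contains at most $j$ derivatives in total. Differentiation raises the order by at most one. By Lemma 5.1, expressions of order at most $r$ are moderate.

Induction in (15) shows that $U_j$ has order $2j$. Since $U_j$ is multiplied by $h^{2j}$, the matrix $V_h[g](y)$ is a fixed polynomial in

$$h,\qquad y-\mu_g,\qquad\tau^{-1},\qquad h^{|\gamma|}\partial^\gamma g/g,\qquad h^{|\gamma|}\partial^\gamma T/g\qquad(|\gamma|\le r).\tag{31}$$

Thus $V$ is moderate. So is $V^{-1}$, because $V\succeq\tau/2$.

*Step 3: the bias.* We prove that, with the window function $V$,

$$\|P_hf-Df\|_1\le Ch^r.\tag{32}$$

Let $Q=\sum_{j<k}t^jq_j$. The function $f_\sigma=f*\varphi_{\sigma I}$ satisfies $\partial_\sigma f_\sigma=\frac12\Delta f_\sigma$. Hence $Q$ is its Taylor polynomial about $\sigma=t$, evaluated at $\sigma=0$. Placing $r$ derivatives on $f$ gives $\|\Delta^kf_\sigma\|_1\le C\sigma^{r/2-k}$, and so

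$$\|f-Q\|_1\le C\int_0^t\sigma^{k-1}\sigma^{r/2-k}\,d\sigma\le Ch^r.$$

Since $P_h$ and $D$ are contractions, it suffices to prove (32) with $Q$ in place of $f$.

Hold $g$ fixed, and regard $t\in[0,1]$ as a free parameter in $Q$ and $V$. Taylor's formula in $t$ and (30) give

$$Q(y)\varphi_{V(y)}(u)=\sum_{j<k}t^jG_j(y,u)+O(t^k)\qquad\text{in }L_1(dy\,du).$$

Here $G_j$ is $g\varphi_\tau(u)$ times an even polynomial in $u$ whose coefficients are expressions of order $2j$. Its $y$-derivatives up to order $r-2j$ are therefore bounded by $C_mg(y)^{1/2}\langle u\rangle^{-m}$.

The map $S_h$ is a contraction from $L_1(dy\,du)$ to $L_1$. Set $t=h^2$, apply (18) to $G_j$ with order $r-2j$, and collect terms using (19). With $[\,\cdot\,]_{<k}$ denoting the terms of degree less than $k$ in $t$, we obtain

$$P_hQ=[\,q+\tfrac t2\nabla^2:M\,]_{<k}+O(h^r)\qquad\text{in }L_1.\tag{33}$$

Next apply (17) to $q_j$ with order $k-j$. This uses at most $k+j\le2k-1\le r$ derivatives of $g$, and gives

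$$DQ=\Big[\sum_{l\ge0}t^l\binom{\mathcal A/2}{l}q\Big]_{<k}+O(t^k)\qquad\text{in }L_1.\tag{34}$$

Now $\partial_i\partial_j\mathcal A=(\mathcal A-2)\partial_i\partial_j$ and $\nabla^2:T=\mathcal Ag$. Hence $\nabla^2:\{T+(\mathcal A+2)q^\sharp I\}=\mathcal Aq$, and

$$\tfrac t2\nabla^2:N=\sum_{l\ge0}t^{l+1}\frac{\mathcal A/2}{l+1}\binom{\mathcal A/2-1}{l}q=\sum_{l\ge1}t^l\binom{\mathcal A/2}{l}q.$$

Since $M$ and $N$ agree through order $t^{k-2}$, the brackets in (33) and (34) are equal. This proves (32).

*Step 4: the variance with nonrandom windows.* Let $f^*(x)=n^{-1}\sum_i\varphi_{h^2V(X_i)}(x-X_i)$, so that $Ef^*=P_hf$. The factor multiplying $h^{-d}$ in (20) is moderate, and $f=O^*(g)$. Therefore

$$E\|f^*-P_hf\|_1\le C\eta.\tag{35}$$

*Step 5: the effect of the pilot.* Let $E_y$ denote expectation given $X_1=y$, and fix $m=d+3$. For $|\gamma|\le r$ we have $(h^{|\gamma|}\partial^\gamma\varphi_{h^2I})^2\le Ch^{-d}\varphi_{h^2I}$ and $|\partial^\gamma g|\le Cg^{1/2}$. Separating the term of $X_1$ from the other $n-1$ terms gives

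$$\big[E_y\{h^{|\gamma|}\partial^\gamma(\tilde g-g)(b)\}^2\big]^{1/2}\le Ce(b),\qquad e(b)=\eta g(b)^{1/2}+\eta^2\langle b-y\rangle^{-m}.$$

With $b,b'$ as in Lemma 5.1, Leibniz's rule and the Cauchy–Schwarz inequality show that $E_y\|h^{|\gamma|}\partial^\gamma(T_{\tilde g}-T_g)(y)\|$ is at most

$$C\int_0^1\!\!\int|v|^2\{e(b)g(b')^{1/2}+g(b)^{1/2}e(b')+e(b)e(b')\}\,dv\,d\lambda.$$

Since $g(b)^{1/2}\le C\langle y\rangle^m\langle b-y\rangle^{-m}$, and likewise for $b'$, the expression in braces is at most

$$C\eta\{g(b)g(b')\}^{1/2}+C\eta^2\langle y\rangle^m\langle v\rangle^{-m}.$$

By (29), the integral is $\eta\,O^*(g^{1/2})+\eta^2O^*(1)$. Also $E_y|\bar X|\le C\langle y\rangle\eta$. Define

$$\xi=|\bar X|+g(y)^{-1}\sum_{|\gamma|\le r}h^{|\gamma|}\big\{|\partial^\gamma(\tilde g-g)(y)|+\|\partial^\gamma(T_{\tilde g}-T_g)(y)\|\big\}$$

and $\epsilon(y)=\eta g(y)^{-1/2}$. We have shown that

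$$E_y\xi\le O^*(1)\{\epsilon(y)+\epsilon(y)^2\}.\tag{36}$$

Let $H(y)\ge1$ be a moderate bound for the norms of all the quantities (31). Suppose that $\xi\le cH^{-2}$, with $c$ small. Then $\tilde g(y)\ge g(y)/2$ and $\|T_{\tilde g}/\tilde g-\tau\|\le CH\xi\le1/(2H)$ at $y$. The mean of $\tilde g$ is $\bar X$. So replacing $g$ by $\tilde g$ changes each quantity in (31) by at most $CH^3\xi$, and leaves it bounded by $CH$.

By Step 2, (21) and $V\succeq\tau/2$, there is a fixed exponent $\kappa\ge2$ such that

$$\|\varphi_{V_h[\tilde g](y)}-\varphi_{V(y)}\|_1\le C\min(1,H^\kappa\xi).$$

This bound also holds, trivially, when $\xi>cH^{-2}$. By (36), its conditional expectation is at most

$$O^*(1)\min\{1,\epsilon(y)+\epsilon(y)^2\}\le O^*(1)\,\epsilon(y).$$

Exchangeability and $f=O^*(g)$ now give

$$E\|\hat f^\circ-f^*\|_1\le C\eta\int g(y)^{1/4}\,dy\le C\eta.\tag{37}$$

The theorem follows from (16), (32), (35) and (37). ∎

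## REFERENCES

ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

BIBBY, B. M., SKOVGAARD, I. M. and SØRENSEN, M. (2005). Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* **11** 191–220.

BREIMAN, L., MEISEL, W. and PURCELL, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

CÉBRON, G., FATHI, M. and MAI, T. (2020). A note on existence of free Stein kernels. *Proc. Amer. Math. Soc.* **148**. arXiv:1811.02926.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

ERNST, M., REINERT, G. and SWAN, Y. (2020). First-order covariance inequalities via Stein's method. *Bernoulli* **26**. arXiv:1906.08372.

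FATHI, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47** 2172–2185.

GINÉ, E. and SANG, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections* **9**. arXiv:1006.0971.

HALL, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

HALL, P., HU, T. C. and MARRON, J. S. (1995). Improved variable window kernel estimates of probability densities. *Ann. Statist.* **23** 1–10.

HALL, P. and MARRON, J. S. (1988). Variable window width kernel estimates of probability densities. *Probab. Theory Related Fields* **80** 37–49.

HALL, P. and MINNOTTE, M. C. (2002). High order data sharpening for density estimation. *J. Roy. Statist. Soc. Ser. B* **64** 141–157.

HASMINSKII, R. and IBRAGIMOV, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* **18** 999–1010.

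IRVING, J. H. and KIRKWOOD, J. G. (1950). The statistical mechanical theory of transport processes. IV. *J. Chem. Phys.* **18** 817–829.

JONES, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* **11** 3–15.

JONES, M. C., LINTON, O. and NIELSEN, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82** 327–338.

JONES, M. C., MCKAY, I. J. and HU, T. C. (1994). Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math.* **46** 521–535.

MCKAY, I. J. (1993). A note on bias reduction in variable kernel density estimates. *Canad. J. Statist.* **21** 367–375.

SAMIUDDIN, M. and EL-SAYYAD, G. M. (1990). On nonparametric kernel density estimates. *Biometrika* **77** 865–874.

SILVERMAN, B. W. (1986). *Density Estimation for Statistics and Data Analysis*. Chapman and Hall, London.

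STEIN, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward, CA.

TERRELL, G. R. and SCOTT, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.
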